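# Exact layer sizes for approximating mixtures by DBNs with exponential-family visible units

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause et al. (2013) showed that a deep belief network (DBN) with hidden layers of $n$ and $n+1$ binary units approximates a mixture of $n$ product distributions from an exponential family, under a normalizability assumption. We determine the optimal sizes of both layers. Let the visible units follow a minimal exponential family with an open convex parameter set $\Theta$. We ask for arbitrarily good approximation of all mixtures with $n\ge3$ components, in every dimension. The smallest sizes are $n-1$ and $\lceil\log_2n\rceil-1$ if $\Theta$ is the whole space, and $n$ and $\lceil\log_2n\rceil$ if $\Theta$ is any other cone. If $\Theta$ is not a cone, they are $2^{n-1}-1$ and $n-1$, provided any $n$ points of $\Theta$ lie in a zonotope inside $\Theta$. Otherwise no sizes suffice. These values follow from an exact formula for the worst-case divergence $\mathrm{KL}(\text{DBN}\,\|\,\text{mixture})$ for every pair of layer sizes. We also show that DBNs whose Gaussian conditionals all have their means in a convex body approximate all infinite mixtures of these Gaussians if and only if the body is a zonoid.

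## 1. Introduction

Deep belief networks (DBNs, Hinton et al., 2006) are built from restricted Boltzmann machines (RBMs). For binary data, their representational power has been studied through bounds on the number of hidden units (Le Roux & Bengio, 2008; Montúfar & Ay, 2011) and on the maximal approximation error (Montúfar et al., 2011). For other data, the visible units can be drawn from an exponential family (Welling et al., 2005).

Krause et al. (2013) proved that such a DBN approximates a mixture of $n$ product distributions with hidden layers of sizes $n$ and $n+1$. They assign one first-layer unit to each component and assume that the resulting bottom RBM is normalizable. Sieber & Gehringer (2023) derived approximation rates for the same layer sizes. Gu et al. (2022) gave sufficient sizes for Gaussian DBNs and lower bounds for Gaussian RBMs. To our knowledge, neither the optimal layer sizes nor the scope of the normalizability assumption has been determined.

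The assumption has a geometric meaning. The natural parameters of the visible units are affine functions of the hidden state, so their convex hull is a zonotope. This description was developed by Montúfar & Morton (2012; 2015) for binary visible units, where all parameters are allowed. In general, the whole zonotope must fit into the parameter set $\Theta$, including the points that belong to hidden states of negligible probability.

We show that this requirement decides the size of the network. For a minimal exponential family with open convex $\Theta\subseteq\mathbb R^k$, the following sizes are necessary and sufficient for approximating all mixtures of $n\ge3$ products in every dimension.

| Parameter set $\Theta$ | Examples | First layer | Second layer |
|---|---|---|---|
| $\mathbb R^k$ | Gaussian with fixed variance, truncated exponential | $n-1$ | $\lceil\log_2n\rceil-1$ |
| Any other cone | Exponential, gamma, beta, Gaussian with free variance | $n$ | $\lceil\log_2n\rceil$ |
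| Not a cone, but any $n$ points lie in a zonotope in $\Theta$ | Asymmetric Laplace, beta with fixed precision | $2^{n-1}-1$ | $n-1$ |
| All remaining sets | Dirichlet on three categories with fixed precision | no size suffices | no size suffices |

Enlarging one layer never allows the other to be smaller. For cones, the first layer of Krause et al. is optimal up to one unit, while their second layer can be made exponentially smaller. For every other parameter set, the first layer must be exponentially large, even if more layers are added on top.

We also compute the exact worst-case error of networks that are too small. We then study bounded intervals in more detail, and finally Gaussian mixtures with means in a compact convex set.

## 2. Background

This section defines the models and recalls the results that we use or improve. We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm.

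### 2.1. Mixture distributions

Let $\mu$ be a $\sigma$-finite measure on the state space of one visible unit, and let $\phi$ be a statistic with values in $\mathbb R^k$. We assume *minimality*: $u^T\phi$ is not almost everywhere constant for any $u\neq0$. Put
$$g_\theta(v)=\exp\big(\theta^T\phi(v)-\psi(\theta)\big),\qquad \psi(\theta)=\log\int e^{\theta^T\phi}\,d\mu .$$
Let $\Theta\subseteq\mathbb R^k$ be a nonempty open convex set on which $\psi$ is finite, and let $D$ be its closure. The main case is that $\Theta$ is the entire natural parameter space. On $\Theta$, the function $\psi$ is smooth and strictly convex, and all divergences $\mathrm{KL}(g_\theta\|g_\xi)$ are finite.

Let $G_m$ be the family of products $\prod_{j=1}^m g_{\theta_j}(v_j)$ with $\theta_j\in\Theta$. Let $\mathrm{MIX}(n,G_m)$ be the set of convex combinations of $n$ such products.

We use the total variation distance $\mathrm{TV}(p,f)=1-\int\min(p,f)$ and the affinity $\rho(p,f)=\int\sqrt{pf}$. The affinity is multiplicative over independent coordinates and satisfies
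$$\int\min(p,f)\le\rho(p,f),\qquad \mathrm{KL}(p\|f)\ge-2\log\rho(p,f),\qquad \rho\Big(p,\sum_i\pi_iF_i\Big)\le\sum_i\sqrt{\pi_i}\,\rho(p,F_i).\tag{1}$$

### 2.2. Restricted Boltzmann machines

A binary RBM is a distribution $Q(h,\hat h)\propto\exp U(h,\hat h)$ on $\{0,1\}^N\times\{0,1\}^L$, where $U$ is affine in each of its two arguments. Given $\hat h$, the units $h_l$ are independent, and their log-odds are affine in $\hat h$. We write $\mathrm{RBM}_{N,L}$ for the set of marginals of $h$, and $\overline{\mathrm{RBM}}_{N,L}$ for its closure. We allow $L=0$.

**Theorem 1** (special case of Montúfar & Ay, 2011, Theorem 1)**.** *Every distribution on $\{0,1\}^N$ with at most $L+1$ support points belongs to $\overline{\mathrm{RBM}}_{N,L}$.*

### 2.3. Deep belief networks

We consider densities
$$p(v)=\sum_{h\in\{0,1\}^N}q(h)P_h(v),\qquad P_h(v)=\prod_{j=1}^m g_{A_j(h)}(v_j),\tag{2}$$
where each $A_j:\mathbb R^N\to\mathbb R^k$ is affine and
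$$A_j(h)\in\Theta\quad\text{for all }h\in\{0,1\}^N.\tag{3}$$
The densities with $q\in\mathrm{RBM}_{N,L}$ form the class $\mathrm{DBN}_{N,L}(G_m)$. This is the class B-DBN$(G_m)$ of Krause et al. with the layer sizes made explicit. When $\Theta$ is the natural parameter space, (3) says exactly that the bottom RBM is normalizable.

If $q$ may be any distribution, we call (2) a *network of width $N$*. This covers DBNs of every depth with $N$ units in the first hidden layer.

**Theorem 2** (Krause et al., 2013)**.** *Let $f\in\mathrm{MIX}(n,G_m)$, where component $i$ has parameter $\theta^i_j$ at unit $j$. Suppose that for every $j$ there is $b_j$ with*
$$b_j+\sum_{i\in S}(\theta_j^i-b_j)\in\Theta\quad\text{for all }S\subseteq[n].\tag{4}$$
*Then $\mathrm{KL}(p\|f)$ can be made arbitrarily small with $p\in\mathrm{DBN}_{n,n+1}(G_m)$.*

Their additional integrability condition holds automatically here, because $\Theta$ is open.

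### 2.4. Convex sets

A *zonotope* is an affine image of a cube, and a *zonoid* is a Hausdorff limit of zonotopes. Both are centrally symmetric. We call $\Theta$ a *cone* if some translate of it is invariant under multiplication by positive scalars. A cone is *proper* if it is not $\mathbb R^k$.

We can write $D=D_0+V$, where $V$ is a linear subspace and $D_0\subseteq V^\perp$ is closed, convex and contains no line. The set $D_0$ is the convex hull of its extreme points plus its recession cone (Rockafellar, 1970, Theorem 18.5). Thus $D_0$ has an extreme point, and it has at least two if $\Theta$ is not a cone.

Define
$$z(\Theta)=\sup\{t:\text{ any }t\text{ points of }\Theta\text{ lie in a zonotope contained in }\Theta\}.$$
Segments show that $z(\Theta)\ge2$, and that $z(\Theta)=\infty$ for every interval. An open triangle has $z(\Theta)=2$. Otherwise, triples converging to its vertices would make the closed triangle a limit of centrally symmetric sets.

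## 3. Approximation properties

The results are obtained in the following steps.

- Lemmas 3 and 4 describe the sets of hidden states that can encode arbitrary mixture components. Lemma 5 determines when the second layer can select such a set.
- Lemma 6 constructs mixtures that force a network to use such an encoding. Theorem 7 and Corollary 8 give the exact errors and layer sizes.
- Theorems 9 and 10 treat bounded intervals, first with parameters away from the boundary and then in fixed dimension.
- Theorem 11 and Proposition 12 treat Gaussians with means in a convex body.

### 3.1. Finite mixtures

A *code* is a tuple $C=(C_1,\dots,C_t)$ of disjoint nonempty subsets of $\{0,1\}^N$, called classes. A *transversal* chooses one state from each class. It is itself a code, with singleton classes.

An affine map $A(h)=b+\sum_lh_lw_l$ *realizes* $x=(x_1,\dots,x_t)$ in a convex set $B$ if $A(\{0,1\}^N)\subseteq B$ and $A=x_i$ on $C_i$ for every $i$. Let $\mathcal R(C,B)$ be the set of tuples that can be realized in this way. For $K\subseteq\Theta$, the code is *$K$-complete* if $K^t\subseteq\mathcal R(C,D)$. It is *complete* if this holds for $K=\Theta$. Deleting states or classes preserves these properties.

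**Lemma 3.** *The set $\mathcal R(C,D)$ is closed. If $C$ is complete, then $\mathcal R(C,D)=D^t$ and $\mathcal R(C,\Theta)=\Theta^t$.*

*Proof.* The components of $A$ in $V$ and $V^\perp$ can be chosen separately, and $\mathcal R(C,V)$ is a linear subspace. For closedness we may therefore assume that $D$ contains no line.

Consider affine maps realizing a convergent sequence of tuples. If a unit is constant on $\bigcup_iC_i$, substitute its value, so that its weight becomes zero. For any other unit $l$, there are states $h,h'$ of the code with $h_l=0$ and $h'_l=1$. Then
$$A(h)+w_l\in D,\qquad A(h')-w_l\in D,$$
and $A(h)$ and $A(h')$ stay bounded. If $w_l$ were unbounded, a limit $u$ of $w_l/\|w_l\|$ would make both $u$ and $-u$ recession directions of $D$. This is impossible. Hence the weights and the bias are bounded, and a subsequential limit of the maps realizes the limit tuple.

For a complete code, closedness gives $\mathcal R(C,D)=D^t$. Now let $x\in\Theta^t$ and fix $o\in\Theta$. For small $\delta>0$, the points $o+(1+\delta)(x_i-o)$ lie in $\Theta$, so some $A$ realizes them in $D$. The map $o+(A-o)/(1+\delta)$ realizes $x$ in $\Theta$. □

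A *split* is an unordered partition $\{S,S^c\}$ of $[t]$ into two nonempty sets. There are $2^{t-1}-1$ splits. Unit $l$ *makes* a split if $h_l$ takes one value on all classes indexed by $S$ and the other value on all classes indexed by $S^c$.

**Lemma 4.** *Let $C$ be a complete code with $t\ge2$ classes.*

*(a) Every transversal is affinely independent, and $t\le z(\Theta)$.*

*(b) If $\Theta\ne\mathbb R^k$, then in every transversal each split $\{\{i\},[t]\setminus\{i\}\}$ is made by some unit.*

*(c) If $\Theta$ is not a cone, then in $C$ every split is made by some unit.*

*Conversely, states $h^1,\dots,h^t$ form a complete code in each of the following cases.*

*(a′) $\Theta=\mathbb R^k$ and the states are affinely independent.*

*(b′) $\Theta$ is a cone and $h^i=e_i$ is the $i$th unit vector.*

*(c′) $t\le z(\Theta)$ and every split is made by some unit.*

*More generally, if every split is made by some unit, then $\mathcal R((h^1,\dots,h^t),Z)=Z^t$ for every zonotope $Z$.*

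*Proof.* (a) An affine dependence among the states would hold for every tuple in the open set $\Theta^t$, which is impossible. By Lemma 3, any $t$ points of $\Theta$ lie in a zonotope $A([0,1]^N)\subseteq\Theta$.

For (b) and (c), project onto $V^\perp$. By Lemma 3, every tuple in $D_0^t$ can be realized in $D_0$. We use the following observation.

> If $A(h)=A(h')=x$ is an extreme point of $D_0$, then $h_l=h'_l$ for every unit with $w_l\ne0$.

Indeed, $A((h+h')/2)=x$. If the $l$th coordinate of this midpoint is $1/2$, then both points $x\pm w_l/2$ lie in $D_0$, so $w_l=0$.

(b) Take an extreme point $x$ of $D_0$ and another point $x'\in D_0$. Assign $x'$ to state $i$ of the transversal and $x$ to the others. Units with nonzero weight are constant on the other states. Since $x'\ne x$, one of them takes a different value on state $i$.

(c) Take distinct extreme points $x,x'$ of $D_0$. Assign $x$ to the classes in $S$ and $x'$ to those in $S^c$. Each unit with nonzero weight is constant on each of the two groups, and one of them must distinguish the groups.

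We turn to the converse statements. Case (a′) is affine interpolation.

For (b′), write $\Theta=a+\Gamma$, where $\Gamma$ is open, convex and invariant under positive scaling. Fix $u\in\Gamma$ and let $x\in\Theta^t$. For small $\delta>0$, the point $b=a+\delta u$ satisfies $x_i-b\in\Gamma$ for all $i$. Since $\Gamma$ is closed under addition, $A(h)=b+\sum_ih_i(x_i-b)$ realizes $x$ in $\Theta$.

Case (c′) follows from the last assertion of the lemma. To prove it, write $Z=b+\sum_s[0,1]u_s$ and $x_i=b+\sum_s\alpha_{is}u_s$ with $\alpha_{is}\in[0,1]$. For $S\subseteq[t]$, let $\ell_{S,s}$ be the length of
$$\big\{\tau\in(0,1]:\{i:\alpha_{is}\ge\tau\}=S\big\},$$
and put $w_S=\sum_s\ell_{S,s}u_s$. We have $\sum_S\ell_{S,s}=1$ and $\sum_{S\ni i}\ell_{S,s}=\alpha_{is}$. Therefore
$$b+\sum_Sy_Sw_S\in Z\quad\text{for all }y_S\in\{0,1\},\qquad b+\sum_{S\ni i}w_S=x_i .$$
Set $y_\emptyset=0$ and $y_{[t]}=1$. For every other $S$, take a unit $l$ that makes $\{S,S^c\}$. Substitute $h_l$ or $1-h_l$ for $y_S$, whichever equals one on the states indexed by $S$. The resulting affine map realizes $x$ in $Z$. □

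For $N\ge1$ and $L\ge0$, define
$$\nu(N,L)=\begin{cases}\min\{N+1,\;2^{L+1}\}&\text{if }\Theta=\mathbb R^k,\\[2pt] \max\big\{2,\;\min\{N,\;2^L\}\big\}&\text{if }\Theta\text{ is a proper cone},\\[2pt] \max\big\{2,\;\min\{1+\lfloor\log_2(N+1)\rfloor,\;L+1,\;z(\Theta)\}\big\}&\text{otherwise.}\end{cases}\tag{5}$$
Let $\nu(N,\infty)$ be the same expression without the terms involving $L$. By Lemma 4, a complete code has at most $\nu(N,\infty)$ classes. The next lemma accounts for the second layer.

**Lemma 5.** *(i) If the support of some $q\in\overline{\mathrm{RBM}}_{N,L}$ is the union of the $t$ classes of a complete code, then $t\le\nu(N,L)$.*

*(ii) If $1\le t\le\nu(N,L)$, there is a complete code $h^1,\dots,h^t$ such that every distribution with exactly this support lies in $\overline{\mathrm{RBM}}_{N,L}$.*

Part (i) starts by covering the support with faces of the cube, as in Montúfar (2013). Part (ii) uses the indicator units of Le Roux & Bengio (2008), with the roles of the layers exchanged.

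*Proof.* (i) We may assume $t\ge3$. Since $t\le\nu(N,\infty)$, only the bounds involving $L$ remain. Take joint RBM distributions $Q_r\to Q$ such that $Q$ has marginal $q$. If $Q(\hat h)>0$, then $Q(\cdot\mid\hat h)$ is a product distribution, so its support is a face of the cube. These at most $2^L$ faces have union $\operatorname{supp}q$.

Suppose $\Theta=\mathbb R^k$. By completeness, some real affine function equals $2^i$ on $C_i$ for every $i$. If a face meets three classes, two of its free coordinates have nonzero weights $w,w'$. The function then takes values $y,\ y+w,\ y+w',\ y+w+w'$ on that face. All four are powers of two, and
$$y+(y+w+w')=(y+w)+(y+w').$$
A sum of two powers of two determines its summands, so $w=0$ or $w'=0$. This contradiction shows that a face meets at most two classes. Hence $t\le2^{L+1}$.

Suppose $\Theta\neq\mathbb R^k$. If a face meets two classes, it contains an edge whose endpoints lie in different classes $C_i$ and $C_{i'}$. Extend the endpoints to a transversal. As $t\ge3$, the splits isolating $i$ and $i'$ are different. By Lemma 4(b), the endpoints differ in at least two units, a contradiction. Thus each face lies in one class, and $t\le2^L$.

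Suppose in addition that $\Theta$ is not a cone. For each $i$, choose $\hat h^i$ whose face lies in $C_i$. Fix a split, and let $l$ be a unit that makes it, as provided by Lemma 4(c). Then $Q_r(h_l=1\mid\hat h^i)$ tends to one on one side of the split and to zero on the other. For large $r$, the log-odds of $h_l$ are an affine function on $\mathbb R^L$ that strictly separates the two sides. So every split of $\hat h^1,\dots,\hat h^t$ is strictly separable. Radon's theorem gives $t\le L+1$.

(ii) Unused first-layer units can be driven to zero by their biases. For $t\le2$, one unit without a second layer suffices, by convexity of $\Theta$. Let $t\ge3$. If $\Theta$ is not a cone, use one unit per split and apply Lemma 4(c′) and Theorem 1.

In the other two cases we give a function $U$, affine in each argument, with exactly $t$ maximizers whose first-layer parts $h^1,\dots,h^t$ are affinely independent. Given positive probabilities $\pi_i$, choose an affine function $B$ with $B(h^i)=\log\pi_i$. As $T\to\infty$, the marginal of the RBM proportional to $\exp(TU+B)$ tends to $\sum_i\pi_i\delta_{h^i}$. Below, $\hat h^1,\hat h^2,\dots$ are distinct second-layer states, and $d_i(\hat h)$ is the Hamming distance to $\hat h^i$. This distance is affine in $\hat h$.

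For a proper cone, we have $t\le2^L$ and take
$$U=\sum_{i=1}^th_i\big(1-2d_i(\hat h)\big).$$
The maximizers are the pairs $(e_i,\hat h^i)$, and Lemma 4(b′) applies.

For $\Theta=\mathbb R^k$, put $s=\lceil t/2\rceil\le2^L$. Use $t-1$ first-layer units named $a_2,\dots,a_s,c_1,\dots,c_{\lfloor t/2\rfloor}$, and take
$$U=-d_1(\hat h)+\sum_{i=2}^sa_i\big(d_1(\hat h^i)-(L+1)d_i(\hat h)\big)-\sum_{i=1}^{\lfloor t/2\rfloor}c_i\,d_i(\hat h).$$
The coefficient of $a_i$ is negative unless $\hat h=\hat h^i$, where it equals $d_1(\hat h)$. Hence $U\le0$. Equality holds exactly when $\hat h=\hat h^i$ for some $i\le s$, the unit $a_i$ is on if it exists, and all other units except possibly $c_i$ are off. This gives $s+\lfloor t/2\rfloor=t$ maximizers. Their first-layer parts include zero and span $\mathbb R^{t-1}$. They are therefore affinely independent, and Lemma 4(a′) applies. □

A network could conceivably approximate a mixture without reproducing its components. The following test mixtures rule this out, without any identifiability assumption.

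**Lemma 6.** *Fix $n$, $N$ and an infinite set $K\subseteq\Theta$. There are mixtures of products $f_r=\frac1n\sum_{i=1}^nF_{r,i}$, $r=1,2,\dots$, with all parameters in $K$ and with the following property.*

*Let $p_r$ be any networks of width $N$ on the same visible spaces, with hidden distributions $q_r$. Along a subsequence, $q_r$ converges to some $q$, and there is a possibly empty $K$-complete code $C$ with $t$ classes, all contained in $\operatorname{supp}q$, such that*
$$\liminf\mathrm{TV}(p_r,f_r)\ge1-\frac tn,\qquad \liminf\mathrm{KL}(p_r\|f_r)\ge\log\frac nt .\tag{6}$$
*If $\mathrm{KL}(p_r\|f_r)$ is bounded or $\mathrm{TV}(p_r,f_r)\to0$, the classes cover $\operatorname{supp}q$.*

*Proof.* We first define a block of visible units. There are finitely many codes in $\{0,1\}^N$ whose classes are indexed by a subset $I\subseteq[n]$. For each such code that is not $K$-complete, choose a tuple in $K^I$ that it cannot realize in $D$, and extend the tuple arbitrarily to $K^n$. Add a visible unit at which the $n$ components have these parameters. Add one more unit at which their parameters are pairwise distinct points of $K$. Let $F_{r,i}$ consist of $r$ independent copies of component $i$ of this block.

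For $\theta,\xi\in\Theta$,
$$-\log\rho(g_\theta,g_\xi)=\frac{\psi(\theta)+\psi(\xi)}2-\psi\Big(\frac{\theta+\xi}2\Big).$$
As a function of $\theta$, this is continuous and positive for $\theta\ne\xi$. By convexity of $\psi$, it is nondecreasing along rays from $\xi$. Taking the minimum over a small sphere gives
$$\inf\{-\log\rho(g_\theta,g_\xi):\theta\in\Theta,\ \|\theta-\xi\|\ge\eta\}>0\quad\text{for every }\eta>0.\tag{7}$$

Write $P_{r,h}$ for the conditionals of $p_r$. Pass to a subsequence on which $q_r\to q$ and all affinities $\rho(P_{r,h},F_{r,i})$ converge. Define
$$C_i=\{h\in\operatorname{supp}q:\lim\rho(P_{r,h},F_{r,i})>0\},\qquad I=\{i:C_i\ne\emptyset\},\qquad t=|I|.$$
Fix $\eta>0$ and $h\in C_i$. By (7) and multiplicativity, the parameters of $P_{r,h}$ and $F_{r,i}$ differ by $\eta$ or more at only a bounded number of visible units as $r\to\infty$. There are $r$ blocks and finitely many pairs $(h,i)$. So for large $r$, in some block all these differences are smaller than $\eta$, simultaneously for all $i\in I$ and $h\in C_i$.

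The unit with pairwise distinct parameters now shows that the sets $C_i$ are disjoint. Suppose the code $C=(C_i)_{i\in I}$ is not $K$-complete, and consider the visible unit assigned to it, with tuple $x\notin\mathcal R(C,D)$. Letting $\eta\to0$, we obtain affine maps $A$ of the cube into $D$ with $A(h)\to x_i$ for all $i\in I$ and $h\in C_i$. Apply Lemma 3 to the code in which every state of $\bigcup_iC_i$ is its own class. It yields an affine map of the cube into $D$ that attains these limits exactly. This contradicts $x\notin\mathcal R(C,D)$, so $C$ is $K$-complete.

For $i\notin I$, each $h$ satisfies $q_r(h)\to0$ or $\rho(P_{r,h},F_{r,i})\to0$. Thus $\rho(p_r,F_{r,i})\to0$ by (1). The other components of $f_r$ have total mass $t/n$, so
$$\int\min(p_r,f_r)\le\frac tn+o(1),\qquad \rho(p_r,f_r)\le\sqrt{\frac tn}+o(1).$$
This proves (6).

Finally, suppose $h\in\operatorname{supp}q$ lies in no class. Then $\rho(P_{r,h},f_r)\to0$, which gives $\liminf\mathrm{TV}(p_r,f_r)\ge q(h)>0$. Moreover, $p_r\ge q_r(h')P_{r,h'}$ for every $h'$, and $q_r$ has entropy at most $N\log2$. Hence
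$$\mathrm{KL}(p_r\|f_r)\ge\sum_{h'}q_r(h')\,\mathrm{KL}(P_{r,h'}\|f_r)-N\log2,$$
and the term $h'=h$ tends to infinity by (1). □

We can now state the main result.

**Theorem 7.** *Let the exponential family be minimal and $\Theta$ open and convex, as in Section 2.1. For all $n,N\ge1$ and $L\ge0$,*
$$\sup_{m\ge1}\ \sup_{f\in\mathrm{MIX}(n,G_m)}\ \inf_{p\in\mathrm{DBN}_{N,L}(G_m)}\mathrm{KL}(p\|f)=\max\Big\{0,\ \log\frac n{\nu(N,L)}\Big\}.\tag{8}$$
*For networks of width $N$ with an arbitrary hidden distribution,*
$$\sup_{m\ge1}\ \sup_{f\in\mathrm{MIX}(n,G_m)}\ \inf_p\ \mathrm{TV}(p,f)=\max\Big\{0,\ 1-\frac{\nu(N,\infty)}n\Big\}.\tag{9}$$

*Proof.* We start with the upper bounds. Write $\nu=\nu(N,L)$. Keep the $\min\{n,\nu\}$ heaviest components of $f$, discard those of weight zero, and renormalize. The resulting mixture $f'$ satisfies $f'\le\max\{1,n/\nu\}f$.

By Lemmas 3 and 5(ii), $f'$ has the form (2) with some $q\in\overline{\mathrm{RBM}}_{N,L}$. Keep its conditionals $P_h$ fixed, and take RBM marginals converging to $q$. They can be written as $(1-\eta)q+\eta q'$, with distributions $q'$ and $\eta\to0$. The corresponding DBNs satisfy
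$$p\ge(1-\eta)f',\qquad \mathrm{KL}(p\|f)\le(1-\eta)\,\mathrm{KL}(f'\|f)+\eta\max_h\mathrm{KL}(P_h\|f).\tag{10}$$
The maximum is finite, since $\mathrm{KL}(P_h\|f)\le\mathrm{KL}(P_h\|F)-\log\pi$ for any component $F$ of $f$ with weight $\pi>0$. Letting $\eta\to0$ proves the upper bound in (8). With $\nu=\nu(N,\infty)$, the mixture $f'$ is itself a network of width $N$, and $\mathrm{TV}(f',f)\le\max\{0,1-\nu/n\}$.

For the lower bounds, apply Lemma 6 with $K=\Theta$, and choose $p_r$ within $1/r$ of the infimum for $f_r$. In (8) the divergences are bounded by what we just proved, so the code covers $\operatorname{supp}q$. Lemma 5(i) gives $t\le\nu(N,L)$. In (9), Lemma 4 gives $t\le\nu(N,\infty)$. In both cases, (6) completes the proof. □

**Corollary 8.** *Let $n\ge3$, and measure the error by $\mathrm{TV}$ or by the KL-divergence in either direction. The class $\mathrm{DBN}_{N,L}(G_m)$ approximates every element of $\mathrm{MIX}(n,G_m)$ arbitrarily well, for all $m$, if and only if*

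- *$N\ge n-1$ and $L\ge\lceil\log_2n\rceil-1$, when $\Theta=\mathbb R^k$;*
- *$N\ge n$ and $L\ge\lceil\log_2n\rceil$, when $\Theta$ is a proper cone;*
- *$N\ge2^{n-1}-1$, $L\ge n-1$ and $n\le z(\Theta)$, when $\Theta$ is not a cone.*

*For each $n\ge4$, assumption (4) holds for all mixtures of $n$ components if and only if $\Theta$ is a cone.*

*Proof.* The listed conditions say that $n\le\nu(N,L)$. In that case $f'=f$ in (10), which gives convergence in all three senses.

Conversely, by Pinsker's inequality it suffices to consider $\mathrm{TV}$. Choose DBNs with $\mathrm{TV}(p_r,f_r)\to0$ in Lemma 6. Then $t=n$ and the code covers $\operatorname{supp}q$. Lemma 5(i) gives $n\le\nu(N,L)$.

For cones, (4) was verified in the proof of Lemma 4(b′). If (4) always holds, then $e_1,\dots,e_n$ is a complete code with $n$ units. For $n\ge4$ we have $n<2^{n-1}-1$, so $\Theta$ is a cone by Lemma 4(c). □

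The obstruction $n>z(\Theta)$ occurs even for scalar visible units. The densities proportional to $|v|^{\theta_1-1}|1-v|^{\theta_2-1}$ on $\mathbb R$ have as natural parameter space the triangle $\theta_1,\theta_2>0$, $\theta_1+\theta_2<1$. For this family, (8) equals $\log(n/2)$ for all $n\ge2$ and all layer sizes. In the worst case, no DBN does better than one with a single hidden unit.

### 3.2. Finite mixtures with a bounded parameter

Let $\Theta=(-1,1)$. Examples are the asymmetric Laplace densities proportional to $e^{\theta v-|v|}$ and, after an affine change of parameter, the beta distributions whose two parameters have a fixed sum.

The test mixtures above may use parameters close to the boundary and very many visible units. We now examine each of these two features.

Given states $h^1,\dots,h^t$, let $s^l\in\{\pm1\}^t$ have entries $2h_l^i-1$. The map $A(h)=\omega_0+\sum_l\omega_l(2h_l-1)$ has maximal absolute value $\sum_{l=0}^N|\omega_l|$ on the cube. Hence the tuples $(A(h^i))_i$ obtained from maps into $[-1,1]$ form the polytope
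$$\operatorname{conv}\{\pm\mathbf 1,\pm s^1,\dots,\pm s^N\}.\tag{11}$$
The next proof applies to this polytope the covering argument familiar from rate-distortion theory (Cover & Thomas, 2006). Put
$$\gamma(\lambda)=\frac{1+\lambda}2\log(1+\lambda)+\frac{1-\lambda}2\log(1-\lambda).$$

**Theorem 9.** *Let $\Theta=(-1,1)$ and fix $0<\lambda<1$. Let $N_\lambda(n)$ be the least width that, in every dimension, approximates arbitrarily well in $\mathrm{TV}$ all mixtures of $n$ products with parameters in $[-\lambda,\lambda]$. There is a constant $c_\lambda$ such that*
$$\tfrac12e^{n\gamma(\lambda)}-1\le N_\lambda(n)\le c_\lambda n^4e^{n\gamma(\lambda)}.$$
*The upper bound holds for DBNs with $L=n-1$. Error at most $\epsilon<1$ on all these mixtures already requires width $N\ge\frac12e^{(1-\epsilon)n\gamma(\lambda)}-1$.*

*Proof.* Suppose width $N$ achieves error at most $\epsilon$, where $\epsilon=0$ stands for arbitrarily good approximation. Lemma 6 with $K=[-\lambda,\lambda]$ yields a $K$-complete code with $t\ge(1-\epsilon)n$ classes. For a transversal, the polytope (11) contains $\lambda y$ for every $y\in\{\pm1\}^t$. So for each $y$, one of its at most $2(N+1)$ vertices $s$ satisfies $s^Ty\ge\lambda t$. By the Chernoff bound, a fixed $s$ does this for at most a fraction $e^{-t\gamma(\lambda)}$ of all $y$. This proves both lower bounds.

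For the upper bound we may assume that $n$ is large, since Theorem 7 covers the remaining cases. Put $a=\lceil(1+\lambda)n/2\rceil+2$ and $\lambda'=2a/n-1$. Then $\lambda+4/n\le\lambda'\le\lambda+6/n$.

Fix $y\in\mathbb R^n$ with $\|y\|_1=1$, and give its zero coordinates the sign $+1$. Among sign vectors $s$ that agree with the signs of $y$ in exactly $a$ places, $s^Ty$ has mean $\lambda'$ and is at most one. At least a fraction $2/n$ of them therefore satisfy $s^Ty\ge\lambda+2/n$. For uniform $s\in\{\pm1\}^n$, this gives
$$\Pr\Big(s^Ty\ge\lambda+\frac2n\Big)\ge\frac2n\binom na2^{-n}\ge\frac{2e^{-n\gamma(\lambda')}}{n(n+1)}\ge c'_\lambda n^{-2}e^{-n\gamma(\lambda)}$$
with $c'_\lambda>0$.

The $\ell_1$ unit sphere has a $1/n$-net with at most $(3n)^n$ points. Draw $N=\lfloor c_\lambda n^4e^{n\gamma(\lambda)}\rfloor$ independent sign vectors $s^l$. For sufficiently large $c_\lambda$, a union bound shows that with positive probability every net point $y$ has $\max_l(s^l)^Ty\ge\lambda+2/n$. Then $\max_l(s^l)^Ty\ge(\lambda+1/n)\|y\|_1$ for all $y$. Comparing support functions, we see that (11) contains $(\lambda+1/n)[-1,1]^n$. The corresponding $n$ states thus realize every tuple in $[-\lambda,\lambda]^n$ inside $\Theta$. Theorem 1 supplies the second layer. □

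The next result fixes the dimension. When $\log m=o(n)$, it determines the optimal width as $(1-o(1))mn$. Asymptotically, every parameter of the mixture components then needs its own hidden unit.

**Theorem 10.** *Let $\phi(v)=v$, let $\mu$ have a positive Lebesgue density on $\mathbb R$, and suppose that $\psi$ is finite exactly on $\Theta=(-1,1)$. Let $N(n,m)$ be the least width that approximates all of $\mathrm{MIX}(n,G_m)$ arbitrarily well in $\mathrm{TV}$. For $n\ge\lceil\log_2m\rceil+2$,*
$$m\big(n-1-\lceil\log_2m\rceil\big)\le N(n,m)\le m(n-1).$$
*The upper bound holds for DBNs with $L=n-1$.*

*Proof.* For the upper bound, sort the $n$ parameters at each visible unit. Use the smallest as the bias, and use the consecutive differences as the weights of $n-1$ hidden units reserved for that visible unit. All resulting parameters lie between the smallest and the largest, and every component is attained by a hidden state. Now apply Theorem 1.

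For the lower bound, put $\beta=\lceil\log_2m\rceil$. Choose $m$ disjoint faces of $[-1,1]^n$ by setting $x_1=1$ and $x_2=-1$, and by giving the next $\beta$ coordinates $m$ different sign patterns. Each face has dimension $n-\beta-2$. In face $j$, choose a point $x^j$ that is not a convex combination of fewer than $n-\beta-1$ of its vertices. Almost every point of the face qualifies.

If the polytope (11) contains every $x^j$, then each face contains at least $n-\beta-1$ of its vertices. The vectors $\pm\mathbf1$ lie in none of the faces, and each pair $\pm s^l$ contributes at most one vertex to their union. Hence $N\ge m(n-\beta-1)$.

Suppose $N$ is smaller. The tuples of $m$ points that lie in a common polytope (11) form a closed set, because there are finitely many such polytopes. We can therefore perturb $(x^1,\dots,x^m)$, staying outside this set, so that all entries lie in $(-1,1)$ and the vectors $\xi^i=(x_i^1,\dots,x_i^m)$ are distinct. Let $f$ be the uniform mixture with parameter vectors $\xi^1,\dots,\xi^n$.

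Assume that networks of width $N$ converge to $f$ in $\mathrm{TV}$. Along a subsequence, their densities converge almost everywhere, their hidden distributions converge, and their maps $A_j$ converge to affine maps into $[-1,1]$. By Fatou's lemma, $\psi(\theta)\to\infty$ as $\theta\to\pm1$. So conditionals with a parameter tending to the boundary converge to zero pointwise. It follows that $f$ is a linear combination of the products with the remaining limit parameters $(A_j(h))_j$.

Distinct exponentials $e^{\xi^Tv}$ are linearly independent. Hence every $\xi^i$ equals $(A_j(h^i))_j$ for some state $h^i$. All $x^j$ then lie in one polytope (11), a contradiction. □

In particular, for asymmetric Laplace units, width $n$ is insufficient already for $m=2$ and $n\ge5$.

### 3.3. Infinite mixtures

Krause et al. also consider Gaussians of fixed variance with means in a compact set. Let $\Omega\subset\mathbb R^m$ be a convex body, that is, a compact convex set with nonempty interior. Let $G_\sigma(\Omega)$ consist of the Gaussians with covariance $\sigma^2I$ and mean in $\Omega$, regarded as densities on $\mathbb R^m$. Let $\mathrm{CONV}(G_\sigma(\Omega))$ be the set of their mixtures.

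The class B-DBN$(G_\sigma(\Omega))$ allows arbitrary layer sizes, but requires the conditional mean $b+Wh$ to lie in $\Omega$ for every $h$. Here this requirement comes from the definition of the class and is not needed for normalizability. The negative results below do not apply if unused states may have means outside $\Omega$.

Let $\kappa(\Omega)$ be the supremum of $\operatorname{vol}Z/\operatorname{vol}\Omega$ over zonotopes $Z\subseteq\Omega$.

**Theorem 11.** *Let $\Omega\subset\mathbb R^m$ be a convex body.*

*(i) Fix $\sigma>0$. Every $f\in\mathrm{CONV}(G_\sigma(\Omega))$ can be approximated arbitrarily well by $p\in$ B-DBN$(G_\sigma(\Omega))$, in $\mathrm{TV}$ or in $\mathrm{KL}(f\|p)$, if and only if $\Omega$ is a zonoid.*

*(ii) The uniform density $u$ on $\Omega$ satisfies*
$$\liminf_{\sigma\to0}\ \inf_{p\in\text{B-DBN}(G_\sigma(\Omega))}\mathrm{TV}(p,u)\ge1-\kappa(\Omega).$$
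*The right-hand side is positive unless $\Omega$ is a zonoid. For a simplex, $\kappa(\Omega)\le m!\,(2/m)^m$, which tends to zero exponentially in $m$.*

*Proof.* (i) Let $\Omega$ be a zonoid and $\delta>0$. Shrinking an approximating zonotope slightly about an interior point of $\Omega$ gives a zonotope $Z\subseteq\Omega$ within Hausdorff distance $\delta$. Move each mean of $f$ to a nearest point of a finite $\delta$-net of $Z$. By joint convexity, the resulting finite mixture $f'$ satisfies $\mathrm{KL}(f\|f')\le2\delta^2/\sigma^2$. The last assertion of Lemma 4 and Theorem 1 give DBNs with all means in $Z$ and $p\ge(1-\eta)f'$, for any $\eta\in(0,1)$. Thus
$$\mathrm{KL}(f\|p)\le2\delta^2/\sigma^2-\log(1-\eta).$$

Conversely, let $f$ have the uniform mixing distribution on $\Omega$, and suppose $p_r\to f$ in $\mathrm{TV}$. Dividing characteristic functions by that of the Gaussian shows that the mixing distributions converge weakly. They are supported in zonotopes $Z_r\subseteq\Omega$. Every open ball centered in $\Omega$ therefore meets $Z_r$ for large $r$. By compactness, $Z_r\to\Omega$.

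(ii) Let $Z$ be the zonotope spanned by the means of $p$. As $\sigma\to0$, its $\sqrt\sigma$-neighborhood has probability $1-o(1)$ under $p$. By Steiner's formula, this neighborhood has volume at most $\operatorname{vol}Z+o(1)$. Both estimates are uniform in $p$, which proves the inequality.

If $\kappa(\Omega)=1$, the Blaschke selection theorem gives a zonoid of full volume in $\Omega$, and this zonoid must equal $\Omega$.

For the last claim, by affine invariance take $\Omega=\{x\ge0:\sum_jx_j\le1\}$, which has volume $1/m!$. A subset that is symmetric about $c\in\Omega$ lies in $\prod_j[0,2c_j]$. This box has volume at most $(2/m)^m$. □

That symmetric subsets of a simplex are exponentially small is classical (Fáry & Rédei, 1950).

Even for a zonoid, the required width can be exponential in both the dimension and the number of components. Our example uses a zonotope known from the approximation of cross-polytopes (Schneider, 2001; see also Henk et al., 2010).

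**Proposition 12.** *Let $\Omega=2^{-m}\sum_{s\in\{\pm1\}^m}[-s,s]$ and $\sigma>0$. The uniform mixture of the $2m$ Gaussians with means $\pm e_j$ lies in $\mathrm{MIX}(2m,G_\sigma(\Omega))$. If it is a $\mathrm{TV}$ limit of elements of B-DBN$(G_\sigma(\Omega))$ of width $N$, then $N\ge2^{m-1}$.*

*Proof.* The support function of $\Omega$ is $\mathbb E|s^Ty|$, with $s$ uniform on $\{\pm1\}^m$. It is at least $|\mathbb E\,s_js^Ty|=|y_j|$, so $\pm e_j\in\Omega$.

As in the preceding proof, the mixing distributions converge weakly. The affine maps are bounded, so a subsequential limit gives a zonotope $Z\subseteq\Omega$ with $N$ generators that contains all $\pm e_j$. The zonotope $(Z-Z)/2=\sum_{l=1}^N[-w_l,w_l]$ also contains all $\pm e_j$ and lies in $\Omega$. Thus
$$\|y\|_\infty\le\sum_l|w_l^Ty|\le\mathbb E|s^Ty|\quad\text{for all }y.\tag{12}$$
Taking $y=e_j$ gives $\sum_l|w_{lj}|=1$. For $i\ne j$, averaging the upper bound over $y=e_i\pm e_j$ gives $\sum_l\max\{|w_{li}|,|w_{lj}|\}\le1$. Hence $|w_{li}|=|w_{lj}|$ for all $l,i,j$. So $w_l=\alpha_ls^l$, with sign vectors $s^l$ and nonnegative $\alpha_l$ that sum to one.

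Averaging over all sign changes of the coordinates of $y$ turns the middle term of (12) into the right-hand term, which is itself invariant. The second inequality is therefore an equality for every $y$. Its right-hand side fails to be differentiable along $2^{m-1}$ distinct hyperplanes, and its left-hand side along at most $N$. □

## 4. Conclusions

For minimal exponential families with an open convex parameter set, we determined the layer sizes with which a DBN approximates all mixtures of $n\ge3$ products in every dimension. On a cone, the $2n+1$ hidden units of Krause et al. can be reduced to $n+\lceil\log_2n\rceil$, or to two fewer on the whole space, and no further. For other parameter sets, the first layer needs $2^{n-1}-1$ units, if any number suffices. In that case, by (9), networks of polynomial width and any depth have worst-case total variation error $1-O(\log n/n)$.

The choice of which statistics depend on the hidden state can therefore change the required size exponentially. For asymmetric Laplace units, letting the coefficient of $|v|$ depend on the hidden state replaces an interval by a cone. The same target mixtures are then approximated with $n$ first-layer units instead of $2^{n-1}-1$. Freeing the precision of beta units has the same effect.

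The exact formulas take the worst case over the dimension. In fixed dimension, we obtained nearly matching bounds only for the families of Theorem 10, and the exact sizes remain open.

## References

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Fáry, I. and Rédei, L. Der zentralsymmetrische Kern und die zentralsymmetrische Hülle von konvexen Körpern. *Mathematische Annalen*, 122:205–220, 1950.

Gu, L., Yang, L., and Zhou, F. Approximation properties of Gaussian-binary restricted Boltzmann machines and Gaussian-binary deep belief networks. *Neural Networks*, 153:49–63, 2022.

Henk, M., Linke, E., and Wills, J. M. Minimal zonotopes containing the crosspolytope. *Linear Algebra and its Applications*, 432:2942–2952, 2010.

Hinton, G. E., Osindero, S., and Teh, Y.-W. A fast learning algorithm for deep belief nets. *Neural Computation*, 18(7):1527–1554, 2006.

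Krause, O., Fischer, A., Glasmachers, T., and Igel, C. Approximation properties of DBNs with binary hidden units and real-valued visible units. In *Proceedings of ICML*, PMLR 28(1):419–426, 2013.

Le Roux, N. and Bengio, Y. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20(6):1631–1649, 2008.

Montúfar, G. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49(1):23–39, 2013.

Montúfar, G. and Ay, N. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23(5):1306–1319, 2011.

Montúfar, G. and Morton, J. Kernels and submodels of deep belief networks. arXiv:1211.0932, 2012.

Montúfar, G. and Morton, J. When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 29(1):321–347, 2015.

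Montúfar, G., Rauh, J., and Ay, N. Expressive power and approximation errors of restricted Boltzmann machines. In *Advances in Neural Information Processing Systems 24*, 2011.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Schneider, R. On the Busemann area in Minkowski spaces. *Beiträge zur Algebra und Geometrie*, 42:263–273, 2001.

Sieber, J. and Gehringer, J. Quantitative universal approximation bounds for deep belief networks. In *Proceedings of ICML*, 2023. arXiv:2208.09033.

Welling, M., Rosen-Zvi, M., and Hinton, G. E. Exponential family harmoniums with an application to information retrieval. In *Advances in Neural Information Processing Systems 17*, pp. 1481–1488, 2005.
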